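# Efficient Frontiers and the Degree of Higher-Order Symmetric Duality in Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, the gap between $K$-$\eta$-bonvexity and higher-order $K$-$\eta$-convexity is measured by the efficient frontiers that the two classes can produce, with any $\eta$ and any number of variables. We consider $C^2$ objectives on open convex sets whose positively weighted sums attain their minima. The higher-order terms are convex polynomials of degree at most $r$ that match the Hessians of the objectives, so that $r=2$ is the bonvex case. For the componentwise order we prove three results. The weighted value functions of bonvex pairs are characterized, up to closure, by concavity and one fourth-order inequality. Every even degree produces frontiers that no lower degree can produce. For $k$ normalized objectives, the guaranteed simultaneous gain is exactly $2/(k+1)$ when $r=2$, and is $\bigl(1+(4+o(1))r^{-2}\bigr)/k$ for fixed $k$ as $r\to\infty$. The obstructions follow from weak duality alone, so no weaker convexity assumption removes them.

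*2010 Mathematics Subject Classification.* 90C29; 49N15

*Keywords.* Multiobjective programming, Symmetric duality, Higher-order $K$-$\eta$-convexity, $K$-$\eta$-bonvexity, Efficient frontier, Compromise solutions

## 1. Introduction

A duality theorem is only as general as the class of problems that satisfy its hypotheses. In multiobjective programming, a natural way to measure such a class is to ask which efficient frontiers it contains. A function may leave or enter the class after a change of variables or the addition of new variables, but its frontier stays the same.

Symmetric duality goes back to Dorn [5] and Dantzig et al. [4]. Mangasarian [9] introduced second and higher-order duals in order to obtain tighter bounds. Convexity assumptions suited to these duals were developed by Mond [10], Bector and Chandra [1] and Mond and Zhang [11]. Ben-Israel and Mond [3] described invexity without reference to $\eta$, and Zălinescu [14] gave intrinsic characterizations of many second-order notions. Gupta and Kailey [6] proved multiobjective symmetric duality theorems over cones for $K$-$\eta$-bonvex functions.

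Kailey and Sonali [7] extended these theorems to higher-order $K$-$\eta$-convex functions and gave an example separating the two classes. In that example the higher-order term is linear and one objective is concave. This leaves open whether the classes differ on convex problems, whether the difference survives reformulation, and how large it is. As for the shape of frontiers, Toure et al. [13] studied pairs of convex quadratic functions. We know of no earlier description of the frontiers of bonvex functions.

We answer these questions for higher-order terms that are convex polynomials of degree at most $r$ with the correct Hessian. The functions are $C^2$ on open convex sets, their positively weighted sums attain their minima, and the main statements concern $K=R^k_+$.

(i) A function $v$ is a limit of value functions $t\mapsto\min(f_1+tf_2)$ of bonvex pairs if and only if $v$ is concave and $(tv)''''\ge0$ (Theorem 3.2).

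(ii) For each even $r$, some pair of strongly convex polynomials of degree at most $r+2$ has a frontier that degree $r$ cannot produce in any dimension (Theorem 3.3).

(iii) For normalized objectives, convexity guarantees a simultaneous gain of $1/k$. Bonvexity forces $2/(k+1)$, and this is best possible. Degree $r$ forces $(1+(4+o(1))r^{-2})/k$, and the constant $4$ is best possible for every fixed $k$ (Theorems 4.1 and 4.2).

All the obstructions are derived from the conclusion of the weak duality theorem of [7], and all the extremal examples satisfy its convexity hypothesis.

## 2. Notations and preliminaries

Throughout, $k\ge2$, $X\subseteq R^n$ is nonempty, open and convex, and $f:X\to R^k$ is $C^2$. The cone $K\supseteq R^k_+$ is closed, convex and pointed, and $K^*$ is its positive polar. Vectors in $\operatorname{int}K^*$ therefore have positive entries. We write $e=(1,\dots,1)^T$, and $e_j$ for the $j$th unit vector. Inequalities between vectors are componentwise. The *efficient frontier* of $f$ is the set of its values at $K$-efficient points.

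**Definition 2.1.** [7] *The function $f$ is higher-order $K$-$\eta$-convex with respect to $g:X\times R^n\to R^k$ if, for all $x,u\in X$ and $q_1,\dots,q_k\in R^n$, the vector with components*
$$f_i(x)-f_i(u)-g_i(u,q_i)+q_i^T\nabla_qg_i(u,q_i)-\eta(x,u)^T[\nabla f_i(u)+\nabla_qg_i(u,q_i)]$$
*belongs to $K$. When $g_i(u,q)=\frac12q^T\nabla^2f_i(u)q$, it is called $K$-$\eta$-bonvex* [6].

**Definition 2.2.** *We call $g$ an exact correction of degree $r$ for $f$ if every $g_i(u,\cdot)$ is a convex polynomial of degree at most $r$ with*
$$g_i(u,0)=0,\qquad \nabla_qg_i(u,0)=0,\qquad \nabla_{qq}g_i(u,0)=\nabla^2f_i(u).$$
*The associated model is $M_i(u,q)=f_i(u)+q^T\nabla f_i(u)+g_i(u,q)$.*

**Remark 2.1.** (i) Some restriction on $g$ is needed, since $g=0$ admits every convex function. The Hessian condition says that the dual really uses second-order information. No regularity in $u$ is required.

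(ii) If $f$ has an exact correction, then each $f_i$ is convex and each $g_i$ is nonnegative. A non-affine convex polynomial has even degree, so we always write
$$r=2m,\qquad N=m(m+1)=r(r+2)/4 .$$

(iii) If $f$ is $K$-$\eta$-bonvex, multiply the vector in Definition 2.1 by $\lambda\in\operatorname{int}K^*$ and let one $q_i$ tend to infinity along a line. This shows that $\nabla^2f_i(u)$ is positive semidefinite. Bonvexity is therefore exactly the case of an exact correction of degree $2$.

**Definition 2.3.** *Put $V(\lambda)=\inf_X\lambda^Tf$. We call $f$ solvable if this infimum is attained for every $\lambda\in\operatorname{int}K^*$. We say that $f$ admits duality of degree $r$ if it has an exact correction of degree $r$ such that*
$$\inf_q\lambda^TM(u,q)\le V(\lambda)\qquad\text{for all }u\in X,\ \lambda\in\operatorname{int}K^*. \tag{1}$$

Theorem 3.1 will justify this name. For solvable $f$, the efficient frontier determines $V$ on $\operatorname{int}K^*$.

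**Lemma 2.1.** *Let $g$ be an exact correction for $f$.*

(i) *If $f$ is higher-order $K$-$\eta$-convex with respect to $g$, then (1) holds.*

(ii) *If $M(u,\eta(x,u))\le f(x)$ for all $x,u$, then $f$ is higher-order $K$-$\eta$-convex with respect to $g$.*

*Proof.* The $i$th component in Definition 2.1 equals
$$f_i(x)-M_i(u,q_i)-(\eta-q_i)^T\nabla_qM_i(u,q_i).$$
Taking every $q_i=\eta$ gives $f(x)-M(u,\eta)\in K$, which proves (i). By convexity of $M_i(u,\cdot)$, the component is at least $f_i(x)-M_i(u,\eta)$, which proves (ii). □

The next lemma is the classical Christoffel function estimate for a Jacobi weight; see Szegő [12, Chapters 3 and 4].

**Lemma 2.2.** *An exact correction of degree $r$ satisfies $g_i(u,q)\ge q^T\nabla^2f_i(u)q/N$.*

*Proof.* The polynomial $p(s)=q^T\nabla_{qq}g_i(u,sq)q$ is nonnegative on $R$. It is therefore a sum of squares of polynomials of degree at most $m-1$. The orthonormal polynomials $\pi_j$ for the weight $1-s$ on $[0,1]$ are $\sqrt{2(j+1)}\,P_j^{(1,0)}(2s-1)$, so $\pi_j(0)^2=2(j+1)$. Applying the Cauchy–Schwarz inequality to each square gives
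$$p(0)\le\sum_{j=0}^{m-1}2(j+1)\int_0^1(1-s)p(s)\,ds=N\,g_i(u,q).\qquad\square$$

For the constructions we need a convex polynomial that lies below a steep exponential and has second-order contact with it.

**Lemma 2.3.** *Let $m\ge2$ and $A=m^2-1$. There is a polynomial $J_m$ of degree $m-1$ such that*
$$J_m(0)=1,\qquad |J_m(s)|\le4^m(1+|s|)^m,\qquad \int_0^1J_m^2=m^{-2},$$
*and such that the convex polynomial $Q(s)=1-As+A^2\int_0^s(s-t)J_m(t)^2dt$ satisfies $Q(s)\le e^{-As}$ for all $s\le1$.*

*Proof.* Take
$$J(s)={}_2F_1(1-m,m+1;2;s)=\sum_{j=0}^{m-1}\binom{m-1}{j}\binom{m+j}{j}\frac{(-s)^j}{j+1}.$$
The growth bound is immediate. This polynomial is a multiple of $P^{(1,0)}_{m-1}(1-2s)$. Its zeros $s_1<\dots<s_{m-1}$ lie in $(0,1)$, and it solves $s(1-s)J''+(2-3s)J'+AJ=0$ [12, Chapter 4].

We have $\sum_j1/s_j=-J'(0)=A/2$, so $s_1\ge2/A$. For $s\le s_1$ we have $0\le1-s/s_j\le e^{-s/s_j}$ for every $j$. Hence
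$$J(s)^2\le e^{-As}\qquad\text{for }s\le2/A. \tag{2}$$
Two integrations give the claim for $s\le0$.

The differential equation can be written as $\bigl((1-s)(sJ)'\bigr)'=-m^2J$. Consequently
$$E=\bigl((1-s)(sJ)'\bigr)^2+m^2s(1-s)J^2$$
satisfies $E'=-m^2J^2$. Since $E(0)=1$ and $E(1)=0$, we get $\int_0^1J^2=m^{-2}$. Put
$$Z(s)=\frac1A-\int_0^sJ^2=\frac{E(s)}{m^2}+\frac1{Am^2}.$$
As $Q'=-A^2Z$, it suffices to prove $Z(s)\ge e^{-As}/A$ on $[0,1]$.

On $[0,2/A]$ this follows from (2). On $[2/A,1/2]$, if that interval is nonempty, $s(1-s)\ge1/A$. There $-Z'=J^2\le AE/m^2\le AZ$, so $e^{As}Z$ is nondecreasing. On $[1/2,1]$ we have $Z\ge1/(A(A+1))\ge e^{-A/2}/A$, because $A\ge3$. □

The following pair is the building block of the extremal bonvex functions. Its parameter $z$ is the affine arclength of its frontier.

**Example 2.1.** Let $0<\varepsilon<1$. Choose a smooth convex function $\sigma$ on $(0,\infty)$ with $\sigma(t)=1$ for $t\le1-\varepsilon$ and $\sigma(t)=t$ for $t\ge1+\varepsilon$. Then
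$$\max(1,t)\le\sigma\le(1+\varepsilon)\max(1,t),\qquad\sigma'\ge0,\qquad\sigma-t\sigma'\ge0 .$$
The map $z(t)=\int_0^t\sigma^{-2}$ is a diffeomorphism onto a bounded interval $(0,\ell)$. Define $\varphi=(\varphi_1,\varphi_2)$ on this interval by
$$\varphi_1(z(t))=\int_0^ts\,\sigma(s)^{-3}ds,\qquad\varphi_2(z(t))=\int_t^\infty\sigma(s)^{-3}ds .$$
Since $d/dz=\sigma^2\,d/dt$, we obtain
$$\varphi'=(t/\sigma,\,-1/\sigma),\qquad\varphi''=(\sigma-t\sigma',\,\sigma'),\qquad\varphi'''=-\sigma^3\sigma''\varphi'.$$

Near $0$, $\varphi_1=z^2/2$ and $\varphi_2$ is affine. Near $\ell$, $\varphi_2=(\ell-z)^2/2$ and $\varphi_1$ is affine. Extend $\varphi$ to $R$ by these formulas. Its components are then smooth, convex and nonnegative, and $\varphi'''=-\kappa\varphi'$ for a function $\kappa\ge0$.

The sum $\varphi_1+t\varphi_2$ is minimized at $z(t)$, and its minimum $v_\varepsilon(t)$ satisfies $v_\varepsilon''=-\sigma^{-3}$. The bounds on $\sigma$ give
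$$\varphi(0)\le(0,\tfrac32),\quad\varphi(\ell)\le(\tfrac32,0),\quad\varphi(z(1))\le(\tfrac12,\tfrac12),\quad\varphi_1+\varphi_2\ge(1+\varepsilon)^{-3}. \tag{3}$$

We show that $\varphi$ is $R^2_+$-$\eta$-bonvex. Let $M$ be its quadratic model. For $\lambda\in R^2_+\setminus\{0\}$, the function $F=\lambda^T\varphi$ has a minimizer $z^*\in[0,\ell]$. Taylor's formula gives, for every $u\in R$,
$$F(z^*)-\lambda^TM(u,z^*-u)=-\frac12\int_u^{z^*}(z^*-s)^2\kappa(s)F'(s)\,ds\ge0,$$
because $F'\le0$ to the left of $z^*$ and $F'\ge0$ to its right. Hence no value $\varphi(x)$ can be strictly separated from the closed convex set $\{M(u,s-u):0\le s\le\ell\}+R^2_+$. So there is $\eta(x,u)$ with $M(u,\eta(x,u))\le\varphi(x)$, and Lemma 2.1(ii) applies.

## 3. Problem Formulation

In the programs of [7], take the objective $f(x)-y$ with $y\in R^k$, and put $C_1=R^n$, $C_2=R^k_+$, $E=D=\{0\}$ and $h=0$. With $x$ and $u$ ranging over $X$, they become the following pair.

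**Primal Problem (PP)**
$$K\text{-minimize}\quad S=f(x)-y+(\lambda^Ty)e$$
$$\text{subject to}\quad x\in X,\quad y\in R^k,\quad\lambda\in\operatorname{int}K^*,\quad\lambda^Te=1.$$

**Dual Problem (DP)**
$$K\text{-maximize}\quad T=f(u)-y'+\sum_{i=1}^k\lambda_i\bigl[g_i(u,q_i)-q_i^T\nabla_qg_i(u,q_i)\bigr]e$$
$$\text{subject to}\quad\sum_{i=1}^k\lambda_i\bigl[\nabla f_i(u)+\nabla_qg_i(u,q_i)\bigr]=0,$$
$$u\in X,\quad y'\in R^k_+,\quad\lambda\in\operatorname{int}K^*,\quad\lambda^Te=1.$$

**Theorem 3.1.** *(Weak Duality) Let $g$ be an exact correction for $f$. Then (1) holds if and only if $S-T\notin-K\setminus\{0\}$ for all feasible points of (PP) and (DP) with the same $\lambda$.*

*Proof.* Assume (1). For any $q$, the dual constraint and the convexity of the models give
$$\lambda^TT\le\sum_i\lambda_i\bigl[M_i(u,q_i)+(q-q_i)^T\nabla_qM_i(u,q_i)\bigr]\le\lambda^TM(u,q).$$
Thus $\lambda^TT\le V(\lambda)\le\lambda^Tf(x)=\lambda^TS$. The conclusion follows since $\lambda\in\operatorname{int}K^*$.

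Suppose that (1) fails at $(u,\lambda)$, where $\lambda^Te=1$. Then $\lambda^TM(u,\cdot)$ is a convex polynomial bounded below, and such a polynomial attains its minimum [2]. Let every $q_i$ equal a minimizer, and let $y'=0$. This point is dual feasible, and $\delta=\lambda^TT-\lambda^Tf(x)>0$ for some $x\in X$. For $y=f(x)-T+\delta e$ we have $\lambda^Ty=0$. Therefore $S-T=-\delta e\in-K\setminus\{0\}$. □

Thus any hypothesis that yields weak duality for this pair implies (1). The next lemma turns (1) into an inequality that involves only the value function.

We use a standard fact about a concave function $v$ of one variable. It has a second-order Taylor expansion almost everywhere, and its distributional second derivative is $v''(t)\,dt$ plus a nonpositive singular measure.

**Lemma 3.1.** *Let $f$ admit duality of degree $r$. Let $\lambda(t)=a+tb$ with $b\in R^k_+$. Let $I$ be an open interval on which $\lambda(t)\in\operatorname{int}K^*$ and $v(t)=V(\lambda(t))$ is attained. Then, for almost every $t\in I$,*
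$$v(t+h)\ge v(t)+hv'(t)+\frac N4h^2v''(t)\qquad\text{whenever }h>0,\ t+h\in I. \tag{4}$$

*Proof.* The function $v$ is concave. Fix $t$ at which it has a second-order expansion, and let $u$ minimize $\lambda(t)^Tf$. Put $\beta=\nabla(b^Tf)(u)$ and $H=\nabla^2(\lambda(t)^Tf)(u)$. Since $X$ is open, $\nabla(\lambda(t)^Tf)(u)=0$. For fixed $q$ and $h\to0$,
$$v(t+h)\le\lambda(t+h)^Tf(u+hq)=v(t)+h\,b^Tf(u)+h^2\bigl(\beta^Tq+\tfrac12q^THq\bigr)+o(h^2).$$
Hence $v'(t)=b^Tf(u)$ and
$$\beta^Tq+\tfrac12q^THq\ge\tfrac12v''(t)\qquad\text{for all }q. \tag{5}$$
By (1), whenever $t+h\in I$,
$$v(t+h)\ge v(t)+hv'(t)+\inf_q\bigl[h\beta^Tq+\lambda(t+h)^Tg(u,q)\bigr]. \tag{6}$$

Let $h>0$. Since $b\ge0$ and $g\ge0$, Lemma 2.2 gives $\lambda(t+h)^Tg(u,q)\ge q^THq/N$. With $q=(Nh/2)\tilde q$, the bracket in (6) is at least
$$\frac{Nh^2}2\bigl(\beta^T\tilde q+\tfrac12\tilde q^TH\tilde q\bigr).$$
Now (5) gives (4). □

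For $k=2$, the *value function* of $f$ will mean $v(t)=V(1,t)$.

**Theorem 3.2.** *(Bonvex Frontiers) Let $k=2$.*

(I) *If $f$ is solvable and admits duality of degree $2$, then on $I=\{t>0:(1,t)\in\operatorname{int}K^*\}$*
$$v\text{ is concave and }(tv)''''\ge0\text{ in the sense of distributions.} \tag{7}$$

(II) *Let $K=R^2_+$. A function $v:(0,\infty)\to R$ is a locally uniform limit of value functions of solvable $K$-$\eta$-bonvex pairs if and only if it satisfies (7). The approximating pairs can be taken to be $C^\infty$ and defined on whole Euclidean spaces.*

*Proof.* (I) Use the notation of the preceding proof with $\lambda(t)=(1,t)$. Put $H_i=\nabla^2f_i(u)$, so that $H=H_1+tH_2$. By (5), $\beta=Hp$ for some $p$, and $p^THp\le-v''(t)$.

Let $s=t+h\in I$, where $h$ may have either sign. The bracket in (6) equals
$$\Bigl(h\,p^TH_1q+\tfrac12q^TH_1q\Bigr)+\Bigl(ht\,p^TH_2q+\tfrac s2q^TH_2q\Bigr).$$
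Minimizing the two terms separately shows that it is at least
$$-\frac{h^2}2\Bigl(p^TH_1p+\frac{t^2}s\,p^TH_2p\Bigr).$$
For $G(t)=tv(t)$, multiplying (6) by $s$ therefore gives
$$G(t+h)\ge(t+h)\bigl(v(t)+hv'(t)\bigr)-\frac{h^2}2\bigl(t\,p^THp+h\,p^TH_1p\bigr).$$
Adding the inequalities for $h$ and $-h$, we obtain
$$G(t+h)+G(t-h)-2G(t)\ge h^2\bigl(2v'(t)+tv''(t)\bigr) \tag{8}$$
for almost every $t$ and all $h$ with $t\pm h\in I$.

The distribution $G''$ is at most $(2v'+tv'')\,dt$, because its singular part is nonpositive. Let $\zeta\ge0$ be a test function on $I$. For small $h$, (8) gives
$$\int G(t)\bigl[\zeta(t+h)+\zeta(t-h)-2\zeta(t)-h^2\zeta''(t)\bigr]dt\ge0 .$$
Dividing by $h^4$ and letting $h\to0$ yields $\int G\zeta''''\ge0$.

(II) Condition (7) is preserved by locally uniform limits, so it is necessary. Assume that it holds. Then $(tv)''$ is a convex function, so $v\in C^2$ and $v''$ is locally Lipschitz. Define $\Phi\ge0$ on $(0,\infty)$ by $\Phi(t^{-3})=-v''(t)$. We have
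$$(tv)''''=t^{-3}(t^4v''')',\qquad t^4v'''=3\Phi'(t^{-3}),$$
so $\Phi$ is concave.

A nonnegative concave function on $(0,\infty)$ is nondecreasing, and $\Phi(\tau)/\tau$ is nonincreasing. Interpolate $\Phi$ linearly at finitely many nodes $\tau_j$. Join the first interpolation point to the origin, and extend by a constant after the last. The result has the form $\sum_jc_j\min(\tau,\tau_j)$ with $c_j\ge0$, and such interpolants approximate $\Phi$ locally uniformly. Thus $-v''$ is a locally uniform limit of finite sums
$$\sum_jc_j\min(t^{-3},t_j^{-3}).$$

Let $\varphi$ be as in Example 2.1, and let $c_j>0$. The bonvex pair $(c_j/t_j)(\varphi_1,\varphi_2/t_j)$ has value function $(c_j/t_j)v_\varepsilon(t/t_j)$. As $\varepsilon\to0$, its second derivative tends uniformly to $-c_j\min(t^{-3},t_j^{-3})$.

Add these pairs, using a separate variable for each. The sum is solvable, it is bonvex by Lemma 2.1(ii), and the value functions add. Finally, adding constants to the two objectives adds an arbitrary affine function to the value function. We can therefore match $v(1)$ and $v'(1)$, and two integrations finish the proof. □

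**Theorem 3.3.** *(Strict Hierarchy) Let $K=R^2_+$ and let $r\ge2$ be even. There is a pair $f$ of strongly convex polynomials on $R$ with the following properties.*

(I) *It is higher-order $K$-$\eta$-convex with respect to an exact correction of degree $r+2$.*

(II) *No solvable function that admits duality of degree $r$, in any number of variables, has the same efficient frontier.*

*Proof.* Put $P(x)=\int_0^x(x-t)J_{m+1}(t)^2dt$ and $\varepsilon=1/(4m(m+1)^2)$, and let
$$f(x)=\bigl(P(x)+\varepsilon x^2+x,\ \varepsilon x^2-x\bigr).$$
Take $g_i(u,q)=f_i(u+q)-f_i(u)-qf_i'(u)$ and $\eta(x,u)=x-u$. Then Lemma 2.1(ii) gives (I).

By the implicit function theorem the value function is smooth, with
$$v(1)=v'(1)=0,\qquad v''(1)=-1/(1+4\varepsilon)\ge-1 .$$
If (II) failed, then (4) would hold for $v$ almost everywhere, and hence at $t=1$ by continuity. For $h=2/N$ it would give $v(1+h)\ge-1/N$.

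On the other hand, $P(1)\le(m+1)^{-2}$ by Lemma 2.3, and $1/N-(m+1)^{-2}=4\varepsilon$. Evaluating at $x=1$, we get
$$v(1+h)\le P(1)+\varepsilon(2+h)-h\le(m+1)^{-2}+3\varepsilon-2/N<-1/N .$$
This is a contradiction. □

For $r=2$ the separation can be made local, and it then holds for every admissible cone.

**Example 3.1.** Let
$$f(x)=(x^4+x^2+6x,\ x^4+x^2-6x),\qquad x\in R .$$
As above, $f$ is higher-order $K$-$\eta$-convex with an exact correction of degree $4$. We claim that no nondegenerate subarc of $f([-\frac12,-\frac1{10}])$ lies in the efficient frontier of a $K$-$\eta$-bonvex pair $\tilde f$, for any $n$, $X$, $\eta$ and $K\supseteq R^2_+$.

Put $w=4x^3+2x$. A point $x\in(-1,1)$ minimizes $f_1+tf_2$ for $t=(6+w)/(6-w)$, which increases with $x$. At this value of $t$,
$$-v''(t)=\frac{(6-w)^3}{12w'}.$$
At $x=-a<0$, the derivative of the right side with respect to $x$ is positive exactly when $12a>28a^4+8a^2+1$. This inequality holds at $a=\frac1{10}$ and at $a=\frac12$, and hence between them by convexity. So $v'''<0$ along the arc.

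Suppose that a subarc lies in the frontier of $\tilde f$. At each interior point of the subarc, the convex set $\tilde f(X)+K$ has a supporting line with normal in $K^*$. That line must be the tangent to the arc. Hence, on an open interval of $t$, we have $(1,t)\in\operatorname{int}K^*$, and the value function of $\tilde f$ is attained and equals $v$. Lemma 3.1 with $N=2$ then gives $v'''\ge0$ there, a contradiction.

## 4. Compromise solutions

In this section $K=R^k_+$. We call $f$ *normalized* if $f\ge0$ on $X$ and there are $x^1,\dots,x^k\in X$ with
$$f_j(x^j)=0,\qquad f(x^j)\le e\qquad(j=1,\dots,k).$$
If every objective has a minimizer, this can be arranged by shifting the objectives and multiplying them by positive constants. These operations preserve solvability and duality of degree $r$.

The *gain* of a normalized function is
$$\gamma(f)=\sup_{x\in X}\ \min_i\,\bigl(1-f_i(x)\bigr).$$
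This is the equal-proportion criterion of Kalai and Smorodinsky [8]. Evaluating at the barycentre of the $x^j$ shows that $\gamma(f)\ge1/k$ whenever the objectives are convex. Let $\gamma_{k,r}$ be the infimum of $\gamma(f)$ over all normalized solvable $f$, in all dimensions, that admit duality of degree $r$.

The next lemma strengthens the convexity inequality by a term that depends only on $r$. Put
$$\omega(\tau)=\frac{\tau-\tau^N}{N-1},\qquad0\le\tau\le1,$$
and note that $\tau+\omega(\tau)\le1$.

**Lemma 4.1.** *Let $f$ be normalized and solvable, and let it admit duality of degree $r$. For $y\in f(X)+R^k_+$, $\lambda>0$, $\tau\in[0,1]$ and every $j$,*
$$V(\lambda)\le(1-\tau)\lambda^Ty+\tau\lambda^Tf(x^j)-\omega(\tau)\lambda_jy_j. \tag{9}$$

*Proof.* Apply Lemma 3.1 with $a=\lambda_je_j$, $b=\lambda-a$ and $I=(0,\infty)$. The function $D(t)=\lambda(t)^Ty-v(t)$ is convex and nonnegative. Put
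$$D_0=\lambda_jy_j,\qquad d=b^T(f(x^j)-y).$$
Since $0\le v(t)\le t\,b^Tf(x^j)$, we have $D(0+)=D_0$ and $D(t)\ge D_0-td$. Inequality (9) is equivalent to
$$D(1)\ge(\tau+\omega(\tau))D_0-\tau d. \tag{10}$$
This is clear if $d\le0$, if $D_0=0$, or if $D$ is nondecreasing. We exclude these cases.

Let $(0,t^*)$ be the maximal interval on which $D$ is strictly decreasing. On it $D>0$. For almost every $t$ in it, $D'(t)<0$, and (4) gives
$$0\le D(t+h)\le D(t)+hD'(t)+\tfrac N4h^2D''(t)\qquad\text{for all }h>0 .$$
Minimizing over $h$ yields $NDD''\ge(D')^2$.

Let $\alpha=1-1/N$. The absolutely continuous part of $(D^\alpha)''$ is
$$\alpha D^{\alpha-2}\bigl(DD''-(D')^2/N\bigr)\ge0 .$$
Its singular part is $\alpha D^{\alpha-1}$ times that of $D''$, and so is also nonnegative. Thus $D^\alpha$ is convex on $(0,t^*)$. Since $D'(0+)\ge-d$, it follows that
$$\bigl(D(t)/D_0\bigr)^\alpha\ge1-\alpha td/D_0$$
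on that interval. The inequality persists for $t\ge t^*$, where the left side is nondecreasing and the right side is decreasing.

Take $t=1$ and $w=(D(1)/D_0)^\alpha$. Young's inequality $\tau w\le\alpha w^{1/\alpha}+\tau^N/N$ gives
$$D(1)\ge\frac{\tau-\tau^N/N}{\alpha}\,D_0-\tau d,$$
which is (10). □

**Theorem 4.1.** *(Lower Bound) Let $f$ be normalized and solvable, and let it admit duality of degree $r$. Then, in any number of variables,*
$$\gamma(f)\ge\max\left\{\frac{N}{k(N-1)+1},\ \frac{1+N^{-N/(N-1)}}k\right\}.$$

*Proof.* Let $c=1-\gamma(f)=\inf_x\max_if_i(x)$. The convex sets $f(X)+R^k_+$ and $ce-\operatorname{int}R^k_+$ are disjoint. Hence $V(\lambda^0)\ge c$ for some $\lambda^0\ge0$ with $e^T\lambda^0=1$. Since $f\ge0$, we have $V((1-\delta)\lambda^0+\delta e/k)\ge(1-\delta)c$ for $0<\delta<1$. Therefore
$$c\le\sup\{V(\lambda):\lambda>0,\ \lambda^Te=1\}. \tag{11}$$
For the weights in (11), $\lambda^Tf(x^j)\le1-\lambda_j$.

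First take $y=(c+\delta)e$ in (9), average over $j$, and let $\delta\to0$. By (11),
$$c\le(1-\tau)c+\tau(1-1/k)-\omega(\tau)c/k .$$
Dividing by $\tau$ and letting $\tau\to0$ gives $c\,(k+1/(N-1))\le k-1$. This is the first bound.

Next take $y=e-e_l$ with $l\ne j$. This vector belongs to $f(x^l)+R^k_+$, and (9) gives
$$V(\lambda)\le(1-\tau)(1-\lambda_l)+\tau(1-\lambda_j)-\omega(\tau)\lambda_j .$$
Averaging over the ordered pairs $(j,l)$ and using (11), we obtain $c\le1-(1+\omega(\tau))/k$. The maximum of $\omega$ is $N^{-N/(N-1)}$, which proves the second bound. □

**Theorem 4.2.** *(Sharpness) For every fixed $k\ge2$,*

(I) $\gamma_{k,2}=\dfrac2{k+1}$;

(II) $r^2(k\gamma_{k,r}-1)\to4$ *as $r\to\infty$ through even values.*

*Both statements remain true if the infimum is restricted to higher-order $K$-$\eta$-convex functions, with exact corrections of the given degree, that are defined on whole Euclidean spaces.*

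*Proof.* The lower bounds follow from Theorem 4.1, since $N=2$ when $r=2$, and $r^2N^{-N/(N-1)}\to4$. It remains to construct examples.

(I) Introduce one real variable $x_{il}$ for each pair $1\le i<l\le k$. With $\varphi$ as in Example 2.1, put
$$f_i(x)=\frac2{k+1}\Bigl(\sum_{l>i}\varphi_1(x_{il})+\sum_{l<i}\varphi_2(x_{li})\Bigr).$$
Every weighted sum separates, so $f$ is solvable. Using the function $\eta$ of Example 2.1 in each variable, Lemma 2.1(ii) shows that $f$ is bonvex.

Define $x^j$ by $x_{jl}=0$ for $l>j$, $x_{lj}=\ell$ for $l<j$, and all other coordinates equal to $z(1)$. By (3), $f_j(x^j)=0$, and for $i\ne j$,
$$f_i(x^j)\le\frac2{k+1}\Bigl(\frac32+\frac{k-2}2\Bigr)=1 .$$
So $f$ is normalized. Again by (3), for every $x$,
$$\max_if_i(x)\ge\frac1k\sum_if_i(x)\ge\frac{k-1}{k+1}(1+\varepsilon)^{-3}.$$
Letting $\varepsilon\to0$ proves (I).

(II) Fix $0<L<L'<1$ and put $b=k-1$. Let $A$ and $Q$ be as in Lemma 2.3, and define
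$$\psi_0(s)=e^{-As}+e^{A(s-L')/b}+c_1s+c_0,$$
where $c_0$ and $c_1$ are chosen so that $\psi_0(0)=\psi_0'(0)=0$. For $u\in[0,b]$ put
$$P_u(s)=e^{-Au}Q(s-u)+e^{A(u-L')/b}\,Q\Bigl(\frac{u-s}b\Bigr)+c_1s+c_0 .$$
This is a convex polynomial of degree at most $r=2m$. It agrees with $\psi_0$ to second order at $s=u$.

We claim that, for all large $m$,
$$P_u(s)\le\psi_0(s)\qquad\text{for all }u,s\in[0,b]. \tag{12}$$
If $s-u\le1$, Lemma 2.3 applies to both occurrences of $Q$ and proves (12).

Suppose that $s-u>1$, so that $s>1$. By the growth bound in Lemma 2.3, $|Q|\le C^m$ on $[-1,b]$ for a constant $C$ depending only on $b$. The first two terms of $P_u(s)$ therefore add up to at most
$$C^m\bigl(1+e^{A(s-1-L')/b}\bigr)\le C^m\bigl(e^{-A(1-L')/b}+e^{-A/b}\bigr)\,e^{A(s-L')/b}.$$
Since $A=m^2-1$, the factor multiplying the last exponential is less than $1$ for large $m$. This proves (12).

Let $\psi$ equal $\psi_0$ on $[0,b]$, $P_0$ on $(-\infty,0]$, and $P_b$ on $[b,\infty)$. Put $P_u=P_0$ for $u<0$ and $P_u=P_b$ for $u>b$. Then $\psi$ is $C^2$, convex and nonnegative, and it is nondecreasing on $[0,\infty)$. For every real $u$, the polynomial $P_u$ agrees with $\psi$ to second order at $u$ and lies below $\psi$ on $[0,b]$.

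Identify the hyperplane $X=\{x\in R^k:e^Tx=bL\}$ with $R^{k-1}$, and define
$$f_i(x)=\frac{\psi(x_i)}{\psi(L)},\qquad M_i(u,x-u)=\frac{P_{u_i}(x_i)}{\psi(L)}.$$
These models come from an exact correction of degree $r$. For $x\in X$, let $x^+$ be its componentwise positive part, and put
$$\hat x=\frac{bL}{e^Tx^+}\,x^+ .$$
Then $\hat x\in X\cap[0,b]^k$ and $0\le\hat x\le x^+$. Hence
$$M(u,\hat x-u)\le f(\hat x)\le f(x).$$
By Lemma 2.1(ii), $f$ is higher-order $K$-$\eta$-convex with $\eta(x,u)=\hat x-u$. It is solvable because $\hat x$ lies in a fixed compact set. The points $x^j=L(e-e_j)$ show that it is normalized.

Every $x\in X$ has a coordinate that is at least $L-L/k$. By the monotonicity and convexity of $\psi$,
$$\gamma(f)\le\frac{\psi(L)-\psi(L-L/k)}{\psi(L)}\le\frac{L\psi'(L)}{k\,\psi(L)}.$$
Up to errors that are exponentially small in $A$, we have $\psi'(L)=A$ and $\psi(L)=AL-1$. Hence
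$$k\gamma(f)-1\le\frac{1+o(1)}{AL}=\frac{4+o(1)}{Lr^2}.$$
Letting $L\to1$ after $r\to\infty$ completes the proof. □

**Remark 4.1.** Normalization, solvability and the gain depend only on the set $f(X)+R^k_+$. Suppose that a normalized solvable problem has gain at most $(1+\varepsilon)/k$. By Theorem 4.1, any reformulation that preserves this set and admits duality of degree $r$ must have
$$r\ge(2-o(1))\,\varepsilon^{-1/2}\qquad(\varepsilon\to0),$$
however many variables it uses. For fixed $k$, Theorem 4.2 provides such problems with $r=(2+o(1))\varepsilon^{-1/2}$.

## 5. Special Cases

In all these cases $K=R^k_+$.

(i) For $r=2$, the results apply to the $K$-$\eta$-bonvex functions of Gupta and Kailey [6]. In particular, they apply to families of scalar bonvex functions with a common $\eta$.

(ii) For $k=2$, a normalized solvable bonvex pair satisfies $\inf_x\max(f_1,f_2)\le1/3$, and $1/3$ cannot be lowered. For general convex pairs the best constant is $1/2$. The quadratic frontier $\sqrt{y_1}+\sqrt{y_2}=1$ studied by Toure et al. [13] gives $1/4$.

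(iii) Convex polynomials of degree at most $r$ on $R^n$ admit duality of degree $r$, with $M(u,q)=f(u+q)$. If normalized, they are solvable by [2]. So Theorem 4.1 holds for all normalized convex polynomial problems on $R^n$.

(iv) The attainment assumption cannot be dropped. The bonvex pair $f(x)=(x,1-x)$ on $R$ has a straight frontier, and only its equally weighted sums attain a minimum. Restricted to $[0,1]$, it has gain $1/2$. Our bounds therefore concern the function classes themselves. They do not restrict frontiers created by active constraints or by support functions.

## 6. Conclusions

The separation of higher-order $K$-$\eta$-convexity from $K$-$\eta$-bonvexity in [7] has been strengthened to a statement about efficient frontiers, which no change of $\eta$, of coordinates or of dimension can undo. For solvable problems with exact polynomial corrections and the componentwise order, the value functions of bonvex pairs have been characterized up to closure, and the degrees have been shown to form a strict hierarchy. The least possible gain has been found exactly for degree $2$, and with its sharp leading correction for large degree. It remains to determine $\gamma_{k,r}$ exactly for $r\ge4$, to extend Theorem 3.2 to three or more objectives, and to treat corrections that are not convex in $q$.
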